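\documentclass[aps,prx,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dG}{\mathrm{d}\Gamma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle^{\beta}}

\begin{document}

\title{Freeness without Chaos in the Folded XXZ Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chaotic evolution is expected to make local observables at distant times freely independent, after a time that does not grow with the system size. For local Hamiltonians this expectation rests on the Eigenstate Thermalization Hypothesis (ETH). Here we prove late-time freeness for an explicit translation-invariant spin-$1/2$ Hamiltonian, the folded XXZ chain in its three-site form. In the Gibbs state of the infinite chain, at every nonzero temperature, the algebras of all local observables at any fixed number of times become jointly free as the time differences diverge. No average over time or disorder is taken, and no unproved hypothesis is used. In particular, out-of-time-order correlators of every order converge to their free values, and the free-$k$ times of Fava, Kurchan and Pappalardi are finite for every $k$ and every fixed precision. The proof gives no bound on these times. The chain is integrable and violates the strong form of ETH, so freeness at all orders does not imply chaos. It arises here from an orthogonality catastrophe of slow fermions coupled to a frozen pattern.
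\end{abstract}

\maketitle

\section{Introduction}

This paper proves, for one explicit local Hamiltonian in thermal equilibrium, that time evolution makes all local observables freely independent.

Free independence, or freeness, is the relation between two large matrices when one of them is rotated by a Haar random unitary~\cite{Voiculescu,NS}. It determines all their mixed moments, and therefore all their out-of-time-order correlators (OTOCs). It entered the theory of thermalization through the full version of the Eigenstate Thermalization Hypothesis (ETH)~\cite{FK,PFK}. Fava, Kurchan and Pappalardi~\cite{FKP} showed that full ETH and a non-resonant spectrum make physical observables $A(t)$ and $B$ free upon infinite time average. In this sense a Hamiltonian can act as a unitary design on physical observables, although it is far from being one. Late-time freeness has since been proposed as a definition of quantum chaos~\cite{Camargo}.

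Reference~\cite{FKP} leaves two questions open. The first is whether the mixed free cumulants of order $2k$ are small at \emph{every} time beyond a finite \emph{free-$k$ time} $t_k$. An infinite time average in a finite system cannot decide this, since it is dominated by times that are arbitrarily long compared with the size. The second is what becomes of freeness when ETH fails, for instance in integrable systems.

Late-time freeness has been proved for Wigner matrices~\cite{CES}. It has been derived for dual-unitary circuits~\cite{CK}, for a circuit with a random bath~\cite{FC}, and in holography~\cite{CPW}. For local translation-invariant Hamiltonians with nondegenerate gaps, Huang and Harrow~\cite{HH} proved that the infinite time average of the four-point OTOC of traceless local operators at infinite temperature vanishes with the system size. With the thermodynamic limit taken first, the closest work is that of Lin and Motrunich~\cite{LM}. They found that in the Ising chain the four-point OTOC of the order parameter decays slowly to zero, while that of the transverse spin does not. In interacting integrable chains, decay of the four-point OTOC is expected from hydrodynamics and numerics~\cite{GHKV,MW}. Vardhan and Wang~\cite{VW} observed numerically that a measure of freeness does not separate the XXZ chain from chaotic ones; see also Refs.~\cite{Pathak,DMM}. To our knowledge, no time-independent finite-range Hamiltonian has been shown to make all local observables free in the infinite system.

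In this work we show that the folded XXZ chain~\cite{Yang,ZF,Pozsgay}, in its three-site form, does so at every nonzero temperature, at all orders and for any fixed number of times. This answers both questions for this model. Its free-$k$ times are finite, although we obtain no estimate of them. The model is integrable, so the result also shows that freeness does not require strong ETH, a non-resonant spectrum or chaos.

Section~\ref{sec_summary} states the results and describes the mechanism. Section~\ref{sec_notions} collects the known facts that we use and sets up the late-time limit. Section~\ref{sec_shift} states four lemmas about the model, and Sec.~\ref{sec_free} deduces freeness from them. Section~\ref{sec_concl} discusses open questions. The four lemmas are proved in the appendices.

\tableofcontents

\section{Summary}
\label{sec_summary}

\subsection*{The folded XXZ chain}

Each site $x\in\Z$ is empty, $\ket0$, or holds a particle, $\ket1$. The Hamiltonian is
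\begin{equation}
\label{eq_H}
H=\sum_x\Big(\ket{100}\bra{001}+\ket{001}\bra{100}\Big)_{x,x+1,x+2}+\mu\sum_x\ket1\bra1_x ,\qquad \mu\in\R .
\end{equation}
A particle thus jumps by two sites when both of them are empty. The hopping term is the strong-anisotropy limit of the XXZ chain, written in bond variables with $0$ standing for a domain wall~\cite{ZF,Pozsgay}. The Hilbert space is the full tensor product, with no constraint.

A \emph{local} operator is any operator acting on finitely many sites. It need not be Hermitian or conserve the particle number. We write $A(t)=e^{iHt}Ae^{-iHt}$ for the evolution of the infinite chain and $\av{\bullet}$ for its Gibbs state.

\subsection*{Main results}

\begin{theorem}
Let $H$ be given by Eq.~\eqref{eq_H} and let $0\le\beta<\infty$. Fix local operators $A_1,\dots,A_n$ with $\av{A_j}=0$, and labels $i_1,\dots,i_n\in\{1,\dots,m\}$ with $i_j\ne i_{j+1}$. Then
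\begin{equation}
\label{eq_main}
\av{A_1(t_{i_1})A_2(t_{i_2})\cdots A_n(t_{i_n})}\longrightarrow0
\qquad\text{as}\qquad \min_{i\ne i'}|t_i-t_{i'}|\to\infty .
\end{equation}
\end{theorem}

In words, the $m$ copies of the local algebra at the times $t_1,\dots,t_m$ are asymptotically free. There is no condition on the ratios of the time differences. For this Hamiltonian and for fixed local operators, the Theorem has the following consequences.

\begin{enumerate}
\item \emph{All free-$k$ times are finite.} For every $k$ and $\epsilon>0$ there is $t_k<\infty$, depending also on $\beta$, $\mu$ and the operators, such that the thermal free cumulant obeys
\begin{equation}
\label{eq_tk}
\big|\kappa^\beta_{2k}\big(A_1(t),B_1,\dots,A_k(t),B_k\big)\big|\le\epsilon\qquad\text{for all } |t|\ge t_k .
\end{equation}

\item \emph{All OTOCs converge to their free values:}
\begin{equation}
\label{eq_otoc}
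\lim_{t\to\infty}\av{A_1(t)B_1\cdots A_k(t)B_k}=\sum_{\pi\in NC(k)}\kappa^\beta_\pi(A_1,\dots,A_k)\,\langle B_1,\dots,B_k\rangle^\beta_{\pi^*}.
\end{equation}
The sum runs over non-crossing partitions, and $\pi^*$ is the Kreweras complement. At $\beta=0$ this is the value given by a Haar rotation of diverging dimension.

\item \emph{Spectra add by free convolution.} For Hermitian $A$ and $B$, the spectral distribution of $A(t)+B$ in the Gibbs state converges weakly to the free convolution of those of $A$ and $B$. For two Pauli operators at $\beta=0$, the limit is the arcsine law used as a signature of chaos in Ref.~\cite{Camargo}.
\end{enumerate}

The chain is nevertheless integrable~\cite{ZF,Pozsgay}, and its spectrum has exponentially large degeneracies (Sec.~\ref{sec_contr}). It also violates strong ETH. For instance, $\ket{\cdots1010\cdots}$ is an eigenstate with the same energy and particle densities as the infinite-temperature state, but it never has two adjacent particles.

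\subsection*{The mechanism}

We first give an informal account. In suitable coordinates the chain consists of free fermions that carry a frozen binary pattern. The physical position of a fermion depends on how many fermions lie to its left. A local observable therefore notices when a fermion is moved from its far right to its far left: it is transformed by a symmetry $\sigma$ that shifts the pattern. This symmetry is mixing, so the only part of an observable with zero $\sigma$-frequency is its thermal average.

Now consider a slow fermion whose wave packet covers the origin at times $0$ and $t$. The projections on ``left of the origin'' at the two times do not commute, and as $t$ grows there are arbitrarily many independent packets of this kind. In an alternating correlator, each suitable group of packets multiplies the contribution of nonzero $\sigma$-frequencies by a factor of modulus less than one. The product of these factors vanishes, as in Anderson's orthogonality catastrophe~\cite{Anderson}. The decay found in Ref.~\cite{LM} concerns an operator with a Jordan--Wigner string. In the folded chain \emph{every} centered local observable behaves as a superposition of string operators.

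\section{Notions and notations}
\label{sec_notions}

\subsection{Free probability}

Let $\varphi$ be a state on a $*$-algebra, and consider a family of unital $*$-subalgebras. A \emph{reduced word} is a product of centered elements of these subalgebras in which neighbors come from different ones. The family is \emph{free} if $\varphi$ vanishes on all reduced words. We use the following standard facts~\cite{NS,VDN}.
\begin{itemize}
\item[(F1)] Freeness is equivalent to the vanishing of all mixed free cumulants, and it implies the moment formula on the right side of Eq.~\eqref{eq_otoc}.
\item[(F2)] In the algebra generated by a free family, the reduced words span the centered elements. For two reduced words, $\varphi\big((X_1\cdots X_q)^\dagger Y_1\cdots Y_{q'}\big)$ equals $\prod_l\varphi(X_l^\dagger Y_l)$ if they visit the same sequence of subalgebras, and zero otherwise.
\item[(F3)] If two free families generate algebras that are free from each other, their union is a free family.
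\end{itemize}

\subsection{Gibbs states of spin chains}

Let $H_I$ and $\av{\bullet}_I$ be the Hamiltonian and the Gibbs state of a finite interval $I$ with open ends. The following holds for any translation-invariant finite-range chain at $\beta<\infty$~\cite{Araki,BCP,LR,BR}.
\begin{itemize}
\item[(G1)] The infinite-volume state is translation invariant and faithful. If $A$ is supported in $I$ at distance at least $r$ from both ends, then $|\av{A}_I-\av{A}|\le C\|A\|e^{-cr}$.
\item[(G2)] If the support of $B$ lies at least $r$ sites to the right of that of $A$, then $|\av{AB}-\av A\av B|\le C\|A\|\|B\|e^{-cr}$.
\item[(G3)] For local $A$, the norm $\|e^{\beta H_I/2}Ae^{-\beta H_I/2}\|$ is bounded uniformly in $I$.
\item[(G4)] There is a velocity $v_{\rm LR}$ such that, for local $A$, $\|e^{iH_It}Ae^{-iH_It}-A(t)\|\to0$ as $T\to\infty$, uniformly over $|t|\le T$ and $I\supset[-v_{\rm LR}T,v_{\rm LR}T]$.
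\end{itemize}
The constants $C,c>0$ do not depend on the supports. By (G1) and (G2), the Gibbs distribution of configurations is stationary and ergodic, and it gives positive probability to the word $11$. Hence:
\begin{itemize}
\item[(G5)] Almost surely, the word $11$ occurs infinitely often on each side of the origin.
\end{itemize}

\subsection{Contracted coordinates}
\label{sec_contr}

The map to free fermions with a frozen pattern is known~\cite{Yang,ZF,Pozsgay}. We use it on the direct sum $\mathcal H$ of all finite open chains $\{x_0+1,\dots,x_0+L\}$, with $x_0\in\Z$ and $L\ge0$. On each summand $H$ is the open-chain Hamiltonian. A local operator acts as usual on chains that contain its support, and as zero on the others.

Let $x_1<\dots<x_N$ be the particle positions and set $x_{N+1}=x_0+L+1$. Define $y_0=0$ and
\begin{equation}
\label{eq_contr}
x_j-x_{j-1}=2(y_j-y_{j-1})-s_j,\qquad s_j\in\{0,1\},\qquad j=1,\dots,N+1 .
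\end{equation}
Put $\Lambda=y_{N+1}-1$. Configurations then correspond bijectively to the data of $x_0$, a \emph{contracted length} $\Lambda$, a subset $\{y_1,\dots,y_N\}\subset[1,\Lambda]$ and a \emph{pattern} $s\in\{0,1\}^{N+1}$. A jump changes one $y_j$ by $\pm1$, is allowed exactly when the new contracted site is in $[1,\Lambda]$ and empty, and preserves $x_0$, $\Lambda$ and $s$. In terms of Jordan--Wigner fermions on the contracted chain,
\begin{equation}
H=\dG(h),\qquad \dG(k):=\sum_{y,y'\in[1,\Lambda]}k_{yy'}\,c^\dagger_yc_{y'},\qquad h_{yy'}=\delta_{|y-y'|,1}+\mu\,\delta_{yy'} .
\end{equation}
The energy does not depend on the pattern, which explains the degeneracies. We regard $h$ as an operator on $\ell^2(\Z)$ and write $h_\Lambda$ for its restriction to $[1,\Lambda]$. The trace and Hilbert--Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. Recall that $\|\dG(k)\|\le\|k\|_1$.

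Let $N_y$ count the fermions at sites $\le y$, and let $S(j)=s_1+\dots+s_j$, with $s_j=0$ for $j>N+1$. The function
\begin{equation}
\label{eq_xy}
x(y)=x_0+2y-S(N_y)
\end{equation}
increases in steps of $1$ or $2$ and satisfies $x(y_j)=x_j$.

We equip $\mathcal H$ with the density matrix
\begin{equation}
\label{eq_rho}
\rho\propto \pi(x_0)\,z^Le^{-\beta H},
\end{equation}
where $\pi$ is a probability distribution. Let $Z_L$ be the partition function of $L$ sites and $z_c\in(0,\infty)$ the radius of convergence of $\sum_Lz^LZ_L$. Since $Z_{L+L'}\le CZ_LZ_{L'}$, we have $z_c^LZ_L\ge1/C$. The series thus diverges at $z_c$, and $L\to\infty$ in probability as $z\uparrow z_c$.

The state $\rho$ is a mixture of physical Gibbs states. It is also simple in contracted coordinates, because $z^L=z^{2\Lambda+1}\prod_jz^{-s_j}$. Given $\Lambda$, the fermions are in the Gaussian state with one-particle density $F(h_\Lambda)$. Given $N$, the $s_j$ are independent of each other and of the fermions, with mean $w$. Here
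\begin{equation}
F(\varepsilon)=\Big(1+\frac z{1+z}e^{\beta\varepsilon}\Big)^{-1},\qquad w=\frac1{1+z}.
\end{equation}
Cutting two bonds is a finite-rank perturbation of $h$, and $F$ is analytic near the real axis. The resolvent identity therefore gives, uniformly in $\Lambda$ and in $z$ near $z_c$,
\begin{equation}
\label{eq_bulk}
\big\|F(h_\Lambda)-\one_{[1,\Lambda]}F(h)\one_{[1,\Lambda]}\big\|_1\le C .
\end{equation}
We write $\varrho=F(h)_{00}\in(0,1)$ for the fermion density.

\subsection{The algebra of late times}
\label{sec_alg}

Fix a sequence of tuples $0=t_1<\dots<t_m=T$, with $m\ge2$, whose consecutive differences diverge. We label its terms by $T$. All limits in $T$ are taken along a fixed free ultrafilter, so that every bounded sequence of numbers converges. Set $\tau_i=\lim t_i/T$. We call $t_i$ \emph{early} if $\tau_i=0$ and \emph{late} if $\tau_i>0$. Both kinds occur.

The parameters in Eq.~\eqref{eq_rho} are chosen as follows. Let $\bar y=\lceil(v_{\rm LR}+10)T\rceil$. Let $z\uparrow z_c$ so fast that $\Pr(L<7\bar y)\to0$. Put $\bar N=\lfloor\varrho\bar y\rfloor$, and take $\pi$ uniform on the integers within distance $T^{1/4}$ of $w\bar N-2\bar y$. This will place the physical origin near the contracted site $\bar y$.

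All operators below conserve $L$. We evaluate operator norms on the subspace $L\ge7\bar y$, whose complement has vanishing weight. There $\Lambda\ge3\bar y$, and for large $T$ each chain in the support of $\rho$ contains all sites with $|x|\le(v_{\rm LR}+9)T$.

For a uniformly bounded family $X=(X_T)$ of operators, define
\begin{equation}
\varphi(X)=\lim\Tr(\rho X),\qquad \|X\|_\varphi=\lim\|X\Omega\|_2,\qquad \Omega=\rho^{1/2}.
\end{equation}
We write $X\simeq Y$ if $\|X-Y\|_\varphi=0$. By (G1) and (G4), local operators satisfy
\begin{equation}
\label{eq_transfer}
\varphi\big(A_1(t_{i_1})\cdots A_n(t_{i_n})\big)=\lim\av{A_1(t_{i_1})\cdots A_n(t_{i_n})}.
\end{equation}

The next construction is an elementary version of the Ocneanu ultraproduct~\cite{AH}. Call $X$ \emph{tame} if there are bounded families $X',X''$ with $\|X\Omega-\Omega X'\|_2\to0$ and $\|X^\dagger\Omega-\Omega X''\|_2\to0$. Tame families form a $*$-algebra, which contains each local $A(t_i)$ by (G3). For tame $X$ and any bounded $Y$,
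\begin{equation}
\label{eq_tame}
\|XY\|_\varphi\le C_X\|Y\|_\varphi,\qquad \|YX\|_\varphi\le C_X\|Y\|_\varphi .
\end{equation}
If $X$ is tame and $X\simeq0$, then $\|X^\dagger\|_\varphi^2=\lim\Tr(\Omega X\Omega X'')=0$. Tame families modulo $\simeq$ therefore form a $*$-algebra $\mathcal A$ with a faithful state $\varphi$. Its norm $\|X\|$ is the operator norm of left multiplication for $\|\cdot\|_\varphi$, and is at most $\lim\|X_T\|$. By Eq.~\eqref{eq_tame}, commutation with a fixed element of $\mathcal A$ is preserved under $\|\cdot\|_\varphi$-limits. Each map $X\mapsto X(t_i)$ is an automorphism of $\mathcal A$ that preserves $\varphi$.

Call $X$ \emph{slow} if $\|[X,\Omega]\|_2\to0$. Slow families are tame, form a $*$-algebra, and satisfy
\begin{equation}
\label{eq_cyc}
\varphi(XY)=\varphi(YX)\qquad\text{for all bounded }Y.
\end{equation}
If $X$ conserves $x_0$ and $L$, the mean value theorem in the energy eigenbasis gives $\|[X,\Omega]\|_2\le\beta\|[H,X]\|+o(1)$. Such an $X$ is slow whenever $\|[H,X]\|\to0$.

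\section{Slow modes and the pattern shift}
\label{sec_shift}

\subsection{The pattern shift}

Define a unitary on $\mathcal H$ by
\begin{equation}
\Sigma\ket{x_0;\Lambda,y;s_1,\dots,s_{N+1}}=(-1)^N\ket{x_0-s_1;\Lambda,y;s_2,\dots,s_{N+1},s_1}.
\end{equation}
It moves the $j$th particle from $x_j$ to $x_j-s_{j+1}$. It conserves $L$ and commutes with every $\dG(k)$, hence with $H$. It changes $x_0$ by at most one, so $\|[\Sigma,\Omega]\|_2^2=O(T^{-1/4})$ and $\Sigma$ is slow. The automorphism
\begin{equation}
\sigma(X)=\Sigma^\dagger X\Sigma
\end{equation}
of $\mathcal A$ thus preserves $\varphi$ and commutes with time evolution. In App.~\ref{app_mix} we show that it is mixing.

\begin{lemma}
\label{lem_mix}
Let $A,B$ be local. For each $r\ge0$, $\sigma^r(B)$ is a $\|\cdot\|_\varphi$-limit of local operators. Moreover, $\varphi(A\,\sigma^r(B))\to\av A\av B$ as $r\to\infty$.
\end{lemma}

\subsection{Slow modes}

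We next look at the fermions on the scale $y=\bar y+q\sqrt T$. For $f,g\in L^2(\R)$ set
\begin{equation}
f_T(y)=T^{1/4}\int_{(y-\bar y)/\sqrt T}^{(y+1-\bar y)/\sqrt T}f(q)\,dq,\qquad V(f,g)=\dG\big(\ket{f_T}\bra{g_T}\big),
\end{equation}
so that $\|V(f,g)\|\le\|f\|\|g\|$. The discretizations of finitely many orthonormal functions are within $o(1)$ of orthonormal vectors supported in $[1,2\bar y]$. The $V(f,g)$ therefore obey in $\mathcal A$ all the algebraic relations of fermion bilinears $c^\dagger(f)c(g)$.

Let $p=-i\partial_q$ and $U_i=e^{i\tau_ip^2}$. We have
\begin{equation}
h_\Lambda f_T=(2+\mu)f_T+o(1),\qquad e^{-it_ih_\Lambda}f_T=e^{-it_i(2+\mu)}(U_if)_T+o(1).
\end{equation}
By density it suffices to check this when the Fourier transform of $f$ is smooth and compactly supported. Then, up to $o(1)$, $f_T$ contains only lattice momenta $k=O(T^{-1/2})$, where $h=2+\mu-k^2+O(k^4)$. The ends of the chain are not reached within time $T$. It follows that $V(f,g)$ is slow and that
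\begin{equation}
\label{eq_Vt}
V(f,g)=V(U_if,U_ig)(t_i)\qquad\text{in }\mathcal A .
\end{equation}
By Wick's theorem, the occupations $V(e,e)$ of orthonormal modes are independent Bernoulli variables under $\varphi$, with mean $\nu=\lim F(2+\mu)\in(0,1)$.

For a finite-rank Hermitian operator $k=\sum_l\lambda_l\ket{f_l}\bra{f_l}$ on $L^2(\R)$, with $f_l$ orthonormal, put $\Gamma_k=\exp\big(i\sum_l\lambda_lV(f_l,f_l)\big)$. This unitary is a polynomial in the $V$'s, and
\begin{equation}
\label{eq_Gamma}
\Gamma_kV(f,g)\Gamma_k^\dagger=V(e^{ik}f,e^{ik}g),\qquad\|\Gamma_k-1\|\le\|k\|_1 .
\end{equation}

\subsection{The position of the origin}

The contracted position of the physical origin is an operator:
\begin{equation}
Y=\min\{y\in[0,\Lambda]:x(y)\ge0\},\qquad \xi=\frac{Y-\bar y}{\sqrt T},
\end{equation}
with $Y=\Lambda$ if the set is empty. It fluctuates on the same scale as the slow modes. In App.~\ref{app_origin} we show that these fluctuations are classical.

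\begin{lemma}
\label{lem_origin}
The distributions of $\xi$ are tight, and so have a limit. Call a bounded interval \emph{admissible} if its endpoints are not atoms of this limit. For admissible $I$, the projection $\chi_I=\one_I(\xi)$ is slow. In $\mathcal A$, the projections $\chi_I(t_i)$ commute with one another, with $\Sigma$, with all $V(f,g)$, and with all local operators at all the times $t_1,\dots,t_m$. If $t_i$ is early, then $\chi_I(t_i)=\chi_I$.
\end{lemma}

Let $\chi$ be a product of such projections, and let $\Pi$ be a function of the occupations of finitely many orthonormal modes. Then
\begin{equation}
\label{eq_indep}
\varphi(\chi\Pi)=\varphi(\chi)\varphi(\Pi).
\end{equation}
Indeed, take many copies of $\Pi$ on mutually orthogonal sets of modes. Each is conjugate to $\Pi$ by some $\Gamma_k$, which is slow and commutes with $\chi$. All copies thus give the same value of $\varphi(\chi\Pi)$. They are independent, so their average tends to $\varphi(\Pi)$ in $\|\cdot\|_\varphi$.

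\subsection{Moving a fermion across the origin}

Given an interval $I$, we say that $f$ is \emph{left of $I$ at time $t_i$} if $U_if$ is supported to the left of $I$, and similarly for \emph{right}. The following two lemmas are proved in App.~\ref{app_modes}. The first says that moving a slow fermion across the origin acts on local observables as $\sigma$.

\begin{lemma}
\label{lem_exch}
Let $I$ be admissible and $A$ local, and put $X=\chi_I(t_i)A(t_i)$. If $f$ and $g$ are on the same side of $I$ at time $t_i$, then $X$ commutes with $V(f,g)$. If $f$ is left and $g$ is right, then $X$ commutes with $V(f,g)\Sigma^\dagger$ and with its adjoint.
\end{lemma}

The second provides arbitrarily many pairs of modes whose left--right bases at early and late times differ by prescribed rotations.

\begin{lemma}
\label{lem_modes}
Fix $R,\delta>0$ and finitely many angles $\alpha_l\in(0,\pi/2)$, with repetitions allowed. There is $\gamma>0$ such that, for each interval $I\subset[-R,R]$ of length at most $\gamma$, there is an orthonormal family $\{e_l,e_l'\}$ with the following properties. At early times, $e_l$ is left of $I$ and $e'_l$ is right of $I$. Put
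\begin{equation}
\label{eq_rot}
g_l=\cos\alpha_l\,e_l+\sin\alpha_l\,e'_l,\qquad g'_l=-\sin\alpha_l\,e_l+\cos\alpha_l\,e'_l .
\end{equation}
For each late $t_i$ there is a finite-rank Hermitian $k_i$, with $\|k_i\|_1\le\delta$, such that at time $t_i$ every $e^{ik_i}g_l$ is left of $[-R,R]$ and every $e^{ik_i}g'_l$ is right of it.
\end{lemma}

\section{From the pattern shift to freeness}
\label{sec_free}

\subsection{One block of modes}

A pair of modes holding one fermion is a qubit. On $\mathbb C^2$, let $P=\operatorname{diag}(1,0)$ and let $Q_\alpha$ project on $(\cos\alpha,\sin\alpha)$. Fix $n\ge2$ and let $P_1,\dots,P_n$ alternate between $P$ and $Q_\alpha$, starting with either. Fix $2n+1$ distinct angles $\alpha_l\in(0,\pi/2)$. For $\theta\in(\R/2\pi\Z)^n$ define
\begin{equation}
\label{eq_D}
M_\alpha(\theta)=e^{i\theta_1P_1}\cdots e^{i\theta_nP_n},\qquad D(\theta)=\prod_{l=1}^{2n+1}\tfrac12\Tr M_{\alpha_l}(\theta).
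\end{equation}

\begin{lemma}
\label{lem_D}
If all $\theta_j\ne0$, then $|D(\theta)|<1$.
\end{lemma}

\begin{proof}
Suppose $Q_\alpha$ occurs $r$ times, so $1\le r\le n$. We have $e^{i\theta Q_\alpha}=1+(e^{i\theta}-1)Q_\alpha$, and $Q_\alpha$ is a trigonometric polynomial of degree one in $2\alpha$. Its coefficient of $e^{2i\alpha}$ is $uu^{\mathsf T}/4$, with $u=(1,-i)^{\mathsf T}$. Also $u^{\mathsf T}e^{i\theta P}u=e^{i\theta}-1$. The coefficient of $e^{2ir\alpha}$ in $M_\alpha(\theta)$ is therefore a nonzero multiple of $uu^{\mathsf T}$, possibly multiplied on either side by a diagonal unitary.

An off-diagonal entry of $M_\alpha(\theta)$ is thus a nonzero trigonometric polynomial of degree $r$ in $2\alpha$, and it has at most $2n$ zeros in $(0,\pi/2)$. For some $l$, the unitary $M_{\alpha_l}(\theta)$ is then not scalar, and $|\Tr M_{\alpha_l}(\theta)|<2$.
\end{proof}

\subsection{The orthogonality catastrophe}

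Let $\mathcal B_0\subset\mathcal A$ be the algebra of polynomials in local operators at early times, and $\mathcal B_1$ the same for late times. We show that an alternating correlator vanishes once the zero $\sigma$-frequency is filtered out of each factor.

\begin{proposition}
Let $X_1,\dots,X_n$, with $n\ge2$, belong alternately to $\mathcal B_0$ and $\mathcal B_1$. For $\mathbf r\in\Z^n$ put $G(\mathbf r)=\varphi\big(\sigma^{r_1}(X_1)\cdots\sigma^{r_n}(X_n)\big)$. If $\psi:\Z\to\mathbb C$ has finite support and $\sum_r\psi(r)=0$, then
\begin{equation}
\label{eq_prop}
\sum_{\mathbf r}\psi(r_1)\cdots\psi(r_n)\,G(\mathbf r)=0 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the filter.} It suffices to treat instead sequences $\psi$ whose Fourier series $\hat\psi(\theta)=\sum_r\psi(r)e^{ir\theta}$ is smooth and vanishes near $\theta=0$. To see this, take a Schwartz function $\phi$ whose Fourier transform has compact support and equals one near zero, and set $\phi_b(r)=\phi(r/b)/b$. For $\psi$ as in the statement and large $b$, the sequence $\psi-\psi*\phi_b$ is of the new kind, by Poisson summation. Moreover, $\|\psi*\phi_b\|_{\ell^1}=O(1/b)$ and $G$ is bounded. Below, constants $C$ depend only on $\psi$, $m$ and the $X_j$.

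\emph{Step 2: fixing the origin.} Choose $R$ with $[-R,R)$ admissible, an integer $M$, and $\delta\in(0,1)$. Apply Lemma~\ref{lem_modes} to $M$ \emph{blocks} of angles, each a copy of the $2n+1$ angles in Eq.~\eqref{eq_D}. Partition $[-R,R)$ into finitely many admissible intervals $I$ of length at most $\gamma$. For each of them put
\begin{equation}
\chi=\chi_I\prod_{t_i\text{ late}}\chi_{[-R,R)}(t_i).
\end{equation}
These projections are mutually orthogonal. Their total weight is at least $1-m\epsilon_R$, where $\epsilon_R=1-\varphi(\chi_{[-R,R)})\to0$ as $R\to\infty$. By Lemma~\ref{lem_origin} they commute with every operator used below.

Fix $I$ and its modes. Obtain $\tilde X_j$ from $X_j$ by replacing each local $A(t_i)$ at a late time with $\Gamma_{k_i}^\dagger A(t_i)\Gamma_{k_i}$. By Eq.~\eqref{eq_Gamma}, $\|\tilde X_j-X_j\|\le C\delta$. Hence, uniformly in $\mathbf r$,
\begin{equation}
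\label{eq_tilde}
\Big|\varphi\Big(\chi\prod_j\sigma^{r_j}(X_j)\Big)-\varphi\Big(\chi\prod_j\sigma^{r_j}(\tilde X_j)\Big)\Big|\le C\delta\,\varphi(\chi).
\end{equation}
By Lemma~\ref{lem_exch}, if $X_j\in\mathcal B_0$, then $\chi\tilde X_j$ commutes with
\begin{equation}
\label{eq_list}
V(e_l,e_l),\qquad V(e_l',e_l'),\qquad V(e_l,e_l')\Sigma^\dagger,\qquad V(e_l',e_l)\Sigma
\end{equation}
for every $l$. If $X_j\in\mathcal B_1$, the same holds with $g_l,g'_l$ in place of $e_l,e'_l$.

\emph{Step 3: the qubits.} The occupation of the $l$th pair,
\begin{equation}
V(e_l,e_l)+V(e_l',e_l')=V(g_l,g_l)+V(g_l',g_l'),
\end{equation}
commutes with every $\chi\tilde X_j$. Call a block \emph{active} if each of its pairs holds exactly one fermion. Let $\Pi_J$ project on the event that the set of active blocks is $J$, and put $\chi_J=\chi\Pi_J$. By Eq.~\eqref{eq_indep}, $\varphi(\chi_J)=\varphi(\chi)\varphi(\Pi_J)$. Under the weights $\varphi(\Pi_J)$, the number $|J|$ is binomial, with $M$ trials and success probability $[2\nu(1-\nu)]^{2n+1}>0$.

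Work in the algebra $\chi_J\mathcal A\chi_J$, assuming $\chi_J\neq0$. The bilinears of the individual pairs in active blocks generate a matrix algebra $\mathcal Q$ of $(2n+1)|J|$ qubits. Its elements are slow and commute with $\Sigma$. On the $l$th qubit, $V(e_l,e_l)$ acts as $P$ and $V(g_l,g_l)$ as $Q_{\alpha_l}$. If $Z$ commutes with $\mathcal Q$, then $O\mapsto\varphi(OZ)$ is tracial on $\mathcal Q$ by Eq.~\eqref{eq_cyc}. Hence, with $\tr$ the normalized trace,
\begin{equation}
\label{eq_fact}
\varphi(OZ)=\tr(O)\,\varphi(\chi_JZ),\qquad O\in\mathcal Q .
\end{equation}

Let $\mathcal N_j$ be the sum over active pairs of $V(e_l,e_l)$ if $X_j\in\mathcal B_0$, and of $V(g_l,g_l)$ if $X_j\in\mathcal B_1$. It counts the active fermions that $X_j$ sees on its left. Let $p_{j,b}\in\mathcal Q$ project on $\mathcal N_j=b$, and define the unitary $\Sigma^{\mathcal N_j}=\sum_bp_{j,b}\Sigma^b$. The third operator in Eq.~\eqref{eq_list}, or its analogue with $g_l,g'_l$, raises $\mathcal N_j$ by one. Conjugation by $\Sigma^{\mathcal N_j}$ therefore removes the factors $\Sigma^\dagger$ and $\Sigma$ from that list and leaves generators of $\mathcal Q$. It follows that
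\begin{equation}
Z_j=\Sigma^{\mathcal N_j}\,\chi_J\tilde X_j\,\Sigma^{-\mathcal N_j}
\end{equation}
commutes with $\mathcal Q$, and that
\begin{equation}
\chi_J\,\sigma^{r}(\tilde X_j)=\sum_bp_{j,b}\,\sigma^{r+b}(Z_j).
\end{equation}

\emph{Step 4: tracing out the qubits.} Equation~\eqref{eq_fact} now gives
\begin{equation}
\label{eq_conv}
\varphi\Big(\chi_J\prod_j\sigma^{r_j}(\tilde X_j)\Big)=\sum_{\mathbf b}a_J(\mathbf b)\,G_J(\mathbf r+\mathbf b),
\end{equation}
where $a_J(\mathbf b)=\tr(p_{1,b_1}\cdots p_{n,b_n})$ and $G_J(\mathbf r)=\varphi\big(\prod_j\sigma^{r_j}(Z_j)\big)$. All we need to know about $G_J$ is the bound $|G_J|\le C\varphi(\chi_J)$. The trace factorizes over the qubits, so
\begin{equation}
\sum_{\mathbf b}a_J(\mathbf b)e^{i\mathbf b\cdot\theta}=\tr\big(e^{i\theta_1\mathcal N_1}\cdots e^{i\theta_n\mathcal N_n}\big)=D(\theta)^{|J|}.
\end{equation}
The sum of Eq.~\eqref{eq_conv} against $\psi^{\otimes n}$ has modulus at most $C\varphi(\chi_J)\,\varepsilon_{|J|}$, where $\varepsilon_{|J|}=\|\psi^{\otimes n}*a_J\|_{\ell^1}$. This convolution has Fourier series $\hat\psi(\theta_1)\cdots\hat\psi(\theta_n)D(\theta)^{|J|}$. By Lemma~\ref{lem_D} and compactness, $|D|$ is bounded away from one on the support of the prefactor. All derivatives of order at most $n+1$ thus tend to zero uniformly as $|J|\to\infty$, and so $\varepsilon_{|J|}\to0$.

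Summing over $J$ and $I$ and using Eq.~\eqref{eq_tilde}, we bound the left side of Eq.~\eqref{eq_prop} in modulus by
\begin{equation}
C\big(\epsilon_R+\delta+\mathbb E\,\varepsilon_{|J|}\big),
\end{equation}
where the expectation refers to the binomial law. The last term vanishes as $M\to\infty$. Since $R$, $\delta$ and $M$ were arbitrary, the Proposition follows.
\end{proof}

\subsection{Proof of the Theorem}

We use induction on the number $m$ of times. For $m=1$ we must have $n=1$, and there is nothing to prove. Suppose the Theorem holds for fewer than $m$ times but fails for $m$. Then the correlator in Eq.~\eqref{eq_main} stays away from zero along some sequence of tuples with diverging differences. After passing to a subsequence, relabeling and using stationarity, we are in the setting of Sec.~\ref{sec_alg}. By Eq.~\eqref{eq_transfer}, we reach a contradiction if the $m$ local algebras are free in $(\mathcal A,\varphi)$.

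There are fewer than $m$ early times and fewer than $m$ late times. By induction, each group forms a free family. In view of (F3), it remains to show that $\mathcal B_0$ and $\mathcal B_1$ are free.

We first check that $\sigma$ is mixing on each of them. Let $X=\prod_lA_l(t_{i_l})$ and $X'=\prod_lB_l(t_{i'_l})$ be reduced words in the same group, and fix $r\ge0$. By Lemma~\ref{lem_mix}, each $\sigma^r(B_l)$ can be approximated by centered local operators. Make these replacements in $\varphi(X^\dagger\sigma^r(X'))$ one at a time, from left to right. By Eq.~\eqref{eq_tame}, each error can be made arbitrarily small. By (F2), $\varphi(X^\dagger\sigma^r(X'))$ is therefore zero or $\prod_l\varphi(A_l^\dagger\sigma^r(B_l))$, and it tends to zero as $r\to\infty$ by Lemma~\ref{lem_mix}. Consequently, every centered $X$ in $\mathcal B_0$ or $\mathcal B_1$ satisfies
\begin{equation}
\label{eq_erg}
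\|\bar X\|_\varphi\to0\quad\text{as }K\to\infty,\qquad\text{where}\quad \bar X=\frac1K\sum_{r=1}^K\sigma^r(X).
\end{equation}

Now let $X_1,\dots,X_n$ be centered and alternate between $\mathcal B_0$ and $\mathcal B_1$, with $n\geq2$. The Proposition with $\psi=\delta_0-K^{-1}\one_{[1,K]}$ gives $\varphi\big(\prod_j(X_j-\bar X_j)\big)=0$. Therefore
\begin{equation}
\varphi(X_1\cdots X_n)=\sum_{j=1}^n\varphi\big((X_1-\bar X_1)\cdots(X_{j-1}-\bar X_{j-1})\,\bar X_j\,X_{j+1}\cdots X_n\big).
\end{equation}
The factors to the left of $\bar X_j$ are bounded uniformly in $K$, and those to its right do not depend on $K$. By Eqs.~\eqref{eq_tame} and \eqref{eq_erg}, every term vanishes as $K\to\infty$. Thus $\varphi(X_1\cdots X_n)=0$, which proves the Theorem.\qed

\subsection{Physical long times}

By repeated centering, the Theorem implies that every mixed moment converges to its value for free copies of the local algebra. Free cumulants are polynomials in the moments, so Eqs.~\eqref{eq_tk} and \eqref{eq_otoc} follow from (F1). The operators $A(t)+B$ are uniformly bounded, so convergence of their moments gives the statement on free convolution.

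The time $t_k$ is a property of the infinite chain. By (G1) and (G4), at each fixed $t\ge t_k$ the bound \eqref{eq_tk} holds with $2\epsilon$ in every finite chain whose ends are far enough from the operators. Freeness to a given order and precision is thus reached in a time independent of the system size.

\section{Conclusions and perspectives}
\label{sec_concl}

We have shown that the infinite folded XXZ chain makes all local observables at widely separated times jointly free, at every nonzero temperature. The late-time behavior that Ref.~\cite{FKP} anticipated from ETH therefore does occur for a time-independent, finite-range Hamiltonian on qubits. It also occurs without chaos. For fixed local observables in the infinite system, the vanishing of all mixed free cumulants at late times cannot serve to exclude integrability.

Several questions remain open.
\begin{itemize}
\item Our argument gives no rate. Heuristically, the number of useful wave packets grows only as $\ln t$, so we expect a very slow approach to freeness, but we have not proved this. The dependence of $t_k$ on the precision may be what distinguishes this chain from a chaotic one. It would complement the finite-size diagnostics of Ref.~\cite{MW}.
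\item In other interacting integrable models, a quasiparticle also displaces those that it passes. It is natural to ask whether this makes the XXZ chain free at finite anisotropy. Our proof does not apply there, since it uses the exact contracted coordinates.
\item We have not treated ground states or non-integrable Hamiltonians. Proving that the free-$k$ times of a generic local Hamiltonian are finite remains open.
\end{itemize}

\appendix

\section{Local operators in contracted coordinates}

\subsection{Elementary operators}

An \emph{elementary operator} is a matrix unit $E=\ket u\bra v$ on an interval $[a,b]$, with $a<b$, where the words $u$ and $v$ both begin and end with $1$. Their span is $\|\cdot\|_\varphi$-dense in the local operators. Indeed, if $A$ is supported in $[-R,R]$, multiply it by the projection on configurations with a particle in each of $[-R',-R-1]$ and $[R+1,R']$. Summing over the positions of the two innermost such particles gives a finite combination of elementary operators. The error vanishes as $R'\to\infty$, by (G5).

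Describe a configuration by $x_0$ and the two lists $d_j=y_j-y_{j-1}$ and $s_j$. Through Eq.~\eqref{eq_contr}, the distances between consecutive particles of $v$ define lists $d(v)$ and $s(v)$ of a common length $n_v$. Let $\ell_v$ be the sum of the entries of $d(v)$, and do the same for $u$.

Suppose that $x_j=a$ with $1\le j\le N-n_v$, and that the entries $j+1,\dots,j+n_v$ of the two lists are $d(v)$ and $s(v)$. Then $E$ replaces them by $d(u)$ and $s(u)$ and changes nothing else. On all other configurations it gives zero. Thus $E$ leaves the contracted sites up to $y_j$ alone. It translates those beyond $y_j+\ell_v$, together with the right end of the chain, by $\Delta=\ell_u-\ell_v$.

For a window $W=[y_-,y_+]$, let $E^W$ be $E$ restricted to the configurations in which this site $y_j$ lies in $W$. Since $x(y)$ is strictly increasing,
\begin{equation}
\label{eq_near}
|y_j-Y|\le|a|+1 .
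\end{equation}
Call a site \emph{left} if it is below $y_-$, and \emph{right} if it is above $y_++\ell_v$. The following relations are exact:
\begin{subequations}
\label{eq_exact}
\begin{align}
E^Wc^\dagger_yc_{y'}&=c^\dagger_yc_{y'}E^W&&\text{for $y,y'$ left},\label{eq_ll}\\
E^Wc^\dagger_yc_{y'}&=c^\dagger_{y+\Delta}c_{y'+\Delta}E^W&&\text{for $y,y'$ right},\label{eq_rr}\\
E^Wc^\dagger_yc_{y'}\Sigma^\dagger&=c^\dagger_yc_{y'+\Delta}\Sigma^\dagger E^W&&\text{for $y$ left and $y'$ right}.\label{eq_lr}
\end{align}
\end{subequations}
In the first two cases, the hop changes neither the occupations on $[y_-,y_++\ell_v]$ nor the labels of the particles there. It does not affect whether or how $E^W$ acts, and $E^W$ does not affect its fermionic sign.

For the third relation, compare $E^Wc_y^\dagger c_{y'}$ with $c_y^\dagger c_{y'+\Delta}\Sigma^\dagger E^W\Sigma$. Take a particle with label $j$ and $y_j\in W$. After the hop it has label $j+1$ and physical position $x_0+2y_j-S(j+1)$, and the pattern following it starts with $s_{j+2}$. If we apply $\Sigma$ instead, it keeps the label $j$ but acquires this same position and this same following pattern. So $E^W$ acts in the same cases and makes the same replacement. It never touches the last entry of the pattern, where $\Sigma$ has stored $s_1$, so $\Sigma^\dagger$ restores $x_0$ and the order of the pattern. The fermionic signs of the two hops differ by $(-1)^{n_u-n_v}$, which is supplied by the factor $(-1)^N$ in $\Sigma$.

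\subsection{Proof of Lemma~\ref{lem_mix}}
\label{app_mix}

Since $\sigma$ preserves $\|\cdot\|_\varphi$, we may take $B=E$ elementary. The unitary $\Sigma^r$ preserves the list $d$, shifts the list $s$ by $r$, and moves particle $j$ to $x_j-(s_{j+1}+\dots+s_{j+r})$, with cyclic indices. So $\sigma^r(E)$ annihilates a configuration unless it has a particle $j$, necessarily unique, with
\begin{equation}
\label{eq_which}
x_j-(s_{j+1}+\dots+s_{j+r})=a .
\end{equation}
In particular $a\le x_j\le a+r$.

Suppose $j+r+n_v\le N$. Then, up to the constant sign $(-1)^{r(n_u-n_v)}$, the operator $\sigma^r(E)$ tests and replaces the entries $j+1,\dots,j+n_v$ of $d$ and the entries $j+r+1,\dots,j+r+n_v$ of $s$. It preserves $x_0$, $L$, the first $j$ distances and all distances after particle $j+r+n_v$. It therefore reads and modifies only the physical sites between $x_j$ and $x_{j+r+n_v}$.

Let $B'$ be $\sigma^r(E)$ restricted to the configurations with $R<x_j$ and $x_{j+r+n_v}\le R'$. This is a local operator, supported in $(R,R']$, independent of $T$ and of norm at most one. The quantity $\|\sigma^r(E)-B'\|_\varphi^2$ is bounded by the sum of the Gibbs probabilities of two events:
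\begin{itemize}
\item[(i)] there are fewer than $r+n_v$ particles in $(a+r,R']$;
\item[(ii)] for some particle in $[a,R]$, at most $R-a$ of the next $r$ distances are odd.
\end{itemize}
By (G5), the first probability vanishes as $R'\to\infty$ at fixed $r$, and the second vanishes as $r\to\infty$ at fixed $R$.

For $R=a-1$ the second event is empty, which proves the first claim. For the second claim, take $R$ far to the right of the support of $A$. By (G2) and $\varphi(\sigma^r(E))=\av E$,
\begin{equation}
\big|\varphi(A\sigma^r(E))-\av A\av E\big|\le2\|A\|\,\|\sigma^r(E)-B'\|_\varphi+C_Ae^{-cR}.
\end{equation}
Let $R'\to\infty$, then $r\to\infty$, then $R\to\infty$.\qed

\section{Proof of Lemma~\ref{lem_origin}}
\label{app_origin}

\subsection{Linearization}

Define
\begin{equation}
\zeta=\frac{N_{\bar y}-\bar N}{\sqrt T},\qquad \eta=\frac{S(\bar N)-w\bar N}{\sqrt T}.
\end{equation}
Given $\Lambda$, the number of fermions on $\ell$ given sites has variance at most $\ell$ and, by Eq.~\eqref{eq_bulk}, mean $\varrho\ell+O(1)$. In particular $N>\bar N$ with probability tending to one, and $\zeta$ and $\eta$ are tight.

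Fix $q\in\R$ and let $y=\bar y+\lfloor q\sqrt T\rfloor$. Chebyshev's inequality and the independence of the pattern give, in probability,
\begin{equation}
N_y-\bar N=\sqrt T(\zeta+\varrho q)+O(T^{1/4}),\qquad S(N_y)-S(\bar N)=w(N_y-\bar N)+O(T^{1/4}).
\end{equation}
By Eq.~\eqref{eq_xy} and the choice of $\pi$, $x(y)/\sqrt T=(2-w\varrho)q-w\zeta-\eta+o(1)$. Applying this on a fine grid of values of $q$, and using the monotonicity of $x(y)$, we get
\begin{equation}
\label{eq_lin}
\xi=\frac{w\zeta+\eta}{2-w\varrho}+o(1)\qquad\text{in probability}.
\end{equation}
Here $w$ and $\varrho$ may be replaced by their limits. This proves tightness.

For admissible $I$, the projection $\one_I(\xi)$ is a $\|\cdot\|_\varphi$-limit of trigonometric polynomials in $\xi$. By Eq.~\eqref{eq_lin}, it is also such a limit of polynomials in $e^{i\omega\zeta}$ and $e^{i\omega\eta}$, with $\omega\in\R$. All these operators are diagonal in the configuration basis, and a diagonal $X$ has $\|X\Omega\|_2=\|\Omega X\|_2$. Hence slowness passes to these limits, as does commutation. It suffices to prove the remaining claims for $e^{i\omega\zeta}$ and $e^{i\omega\eta}$.

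The operator $e^{i\omega\eta}$ commutes exactly with $x_0$, $L$ and every $\dG(k)$. So it is slow, does not evolve, and commutes with $V(f,g)$ and $\zeta(t)$. The operators $\Sigma$ and $E$ are signed partial permutations of the configurations, and they change $S(\bar N)$ by a bounded amount. Their commutators with $e^{i\omega\eta}$ have norm $O(T^{-1/2})$. This settles $\eta$.

Let $\Theta$ be the projection on $y\le\bar y$, so that $N_{\bar y}=\dG(\Theta)$. Conjugation by $e^{i\omega\zeta}$ changes both $H$ and $V(f,g)$ by $O(T^{-1/2})$ in norm, because $[\Theta,h]$ and $[\Theta,\ket{f_T}\bra{g_T}]$ have bounded trace norm. Thus $e^{i\omega\zeta}$ is slow and commutes with $V(f,g)$ in $\mathcal A$. It commutes exactly with $\Sigma$. By Eq.~\eqref{eq_Vt}, the same holds at each time $t_i$.

Applying the time evolutions, we are left with three claims about a sequence of times $|t|\le T$:
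\begin{itemize}
\item[(a)] $e^{i\omega\zeta(t)}$ commutes with $e^{i\omega'\zeta}$;
\item[(b)] $e^{i\omega\zeta(t)}\simeq e^{i\omega\zeta}$ if $t=o(T)$;
\item[(c)] $e^{i\omega\zeta(t)}$ commutes with every elementary operator.
\end{itemize}

\subsection{One-particle estimates}

Let $\Theta_t=e^{ith}\Theta e^{-ith}$ on $\ell^2(\Z)$, and let $K_t=\one_{[1,2\bar y]}\Theta_t\one_{[1,2\bar y]}$. Then
\begin{equation}
\label{eq_K}
\|N_{\bar y}(t)-\dG(K_t)\|\to0 .
\end{equation}
Indeed, both in the finite and in the infinite chain, the time derivative of the evolved projection is a rank-two operator built from the evolutions of the sites $\bar y$ and $\bar y+1$. The amplitude for traveling a distance $9T$ within time $T$ is exponentially small, by the power series of the propagator. The two one-particle operators therefore agree up to $o(1)$ in trace norm.

Let $\hat y$ be the position operator. The velocity $\hat v=i[h,\hat y]$ commutes with $h$, and $[\hat v,\Theta]$ has two nonzero entries, both of modulus one. The mean square displacement of a particle after time $t$ is $2t^2$. It follows that
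\begin{align}
\|\Theta_t-\Theta\|_2^2&=\sum_y|y|\,|(e^{ith})_{y0}|^2\le\sqrt2\,|t|,\label{eq_HS1}\\
\sum_{y,y'}(y-y')^2|(\Theta_t)_{yy'}|^2&=\|[\hat y,\Theta_t]\|_2^2=t^2\|[\hat v,\Theta]\|_2^2=2t^2 .\label{eq_HS2}
\end{align}
Put $\Phi(y)=\|\one_{\le y}\Theta_t\one_{>y}\|_2^2$. Since $\Theta$ is diagonal, these two bounds and the Cauchy--Schwarz inequality give
\begin{equation}
\sum_y\Phi(y)=\sum_{y<y'}(y'-y)|(\Theta_t)_{yy'}|^2=O(T^{3/2}).
\end{equation}
Rows and columns of $\Theta_t$ have norm at most one, so $|\Phi(y+1)-\Phi(y)|\le1$. A nonnegative function with these two properties satisfies
\begin{equation}
\label{eq_cut}
\Phi(\bar y)=O(T^{3/4}).
\end{equation}
The commutator $[K_t,K_0]$ has rank at most $2\bar y$ and squared Hilbert--Schmidt norm at most $2\Phi(\bar y)$. Its trace norm is thus $O(T^{7/8})=o(T)$. Together with Eq.~\eqref{eq_K} and the bound $\|[e^{iX},e^{iX'}]\|\le\|[X,X']\|$ for Hermitian $X,X'$, this proves (a).

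\subsection{Commutation with local operators}

For Hermitian $k$ of bounded norm supported in $[1,3\bar y]$, define
\begin{equation}
\mathcal U(k)=\exp\Big(\frac{i\omega}{\sqrt T}\big[\dG(k)-\Tr F(h)k\big]\Big).
\end{equation}
For two such operators,
\begin{equation}
\label{eq_compare}
\|k-k'\|_2=o(\sqrt T)\quad\Longrightarrow\quad\mathcal U(k)\simeq\mathcal U(k').
\end{equation}
To prove this, condition on $\Lambda\ge3\bar y$. By Duhamel's formula, it suffices to show that $\dG(k-k')-\Tr F(h)(k-k')$ has mean square $o(T)$, uniformly in $s\in[0,1]$, in the Gaussian state with density
\begin{equation}
F_s=e^{is\omega k/\sqrt T}F(h_\Lambda)e^{-is\omega k/\sqrt T}.
\end{equation}
The variance is at most $\|k-k'\|_2^2$. Also $\|F_s-F_0\|_2\le2|\omega|\|k\|_2/\sqrt T=O(1)$. With Eq.~\eqref{eq_bulk}, the mean is thus $O(\|k-k'\|_2)+O(1)$. This gives Eq.~\eqref{eq_compare}.

By stationarity and Eqs.~\eqref{eq_bulk} and \eqref{eq_K}, $\Tr F(h)K_t=\bar N+O(1)$. Hence $\|e^{i\omega\zeta(t)}-\mathcal U(K_t)\|\to0$. Claim (b) now follows from Eqs.~\eqref{eq_HS1} and \eqref{eq_compare}.

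For (c), fix an elementary $E$ and take the window $W=[\bar y-R\sqrt T,\bar y+R\sqrt T]$. Let $K'$ consist of the left--left and right--right blocks of $K_t$. Obtain $K''$ from $K'$ by translating the right--right block by $\Delta$. Since $F(h)$ is translation invariant, $\Tr F(h)K'=\Tr F(h)K''$. Equations~\eqref{eq_ll} and \eqref{eq_rr} therefore give
\begin{equation}
E^W\mathcal U(K')=\mathcal U(K'')E^W .
\end{equation}
The difference $K_t-K'$ consists of $O(\sqrt T)$ rows and columns and of the two left--right blocks. By Eq.~\eqref{eq_cut}, $\|K_t-K'\|_2^2=O(T^{3/4})$. The difference $K''-K'$ has bounded norm and bounded rank, because translating $\Theta_t$ or a cutoff by $\Delta$ changes it by an operator of rank at most $2|\Delta|$. By Eq.~\eqref{eq_compare}, $\mathcal U(K')\simeq\mathcal U(K'')\simeq\mathcal U$, where $\mathcal U=e^{i\omega\zeta(t)}$.

Since $E$ is tame, we obtain
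\begin{equation}
\mathcal UE\simeq\mathcal U(K'')E=E^W\mathcal U(K')+\mathcal U(K'')(E-E^W)\simeq E\,\mathcal U-(E-E^W)\,\mathcal U+\mathcal U(K'')(E-E^W).
\end{equation}
As $\mathcal U$ is a slow unitary, $\|[\mathcal U,E]\|_\varphi\le2\|E-E^W\|_\varphi$. By Eq.~\eqref{eq_near} and the tightness of $\xi$, the right side vanishes as $R\to\infty$. This proves (c).\qed

\section{Slow modes at the origin}
\label{app_modes}

\subsection{Proof of Lemma~\ref{lem_exch}}

By Eq.~\eqref{eq_Vt}, it suffices to work at time zero. By density, we may take $A=E$ elementary, and $f,g$ smooth with compact supports at positive distance from $I$. Choose a closed interval $I'$ whose interior contains the closure of $I$ and which is still at positive distance from these supports. Let $W=\bar y+\sqrt T\,I'$. For large $T$, Eq.~\eqref{eq_near} gives $E\chi_I=E^W\chi_I$, and each of $f_T,g_T$ is supported entirely on left sites or entirely on right sites.

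Let $O=V(f,g)$ if the modes are on the same side, and $O=V(f,g)\Sigma^\dagger$ if $f$ is left and $g$ is right. By Eq.~\eqref{eq_exact}, $E^WO=O'E^W$, where in $O'$ the right modes are translated by $\Delta$ lattice sites. Smoothness gives $\|O'-O\|\to0$. Using Lemma~\ref{lem_origin},
\begin{equation}
E\chi_IO=E^W\chi_IO\simeq E^WO\chi_I=O'E^W\chi_I\simeq OE\chi_I .
\end{equation}
The statement for $O^\dagger$ follows by applying the result to $A^\dagger$.\qed

\subsection{Proof of Lemma~\ref{lem_modes}}

On $L^2(\R)$, let $\mathsf P=\one(q<0)$ and $\mathsf Q=\one(p>0)$. The kernel of $\mathsf Q$ is $\frac12\delta(q-q')+\frac i{2\pi}\,\mathrm{p.v.}\frac1{q-q'}$. Under the unitary change of variables $q=-e^s$, the operator $\mathsf{PQP}$ on the range of $\mathsf P$ becomes convolution with $\frac12\delta(s)-i/[4\pi\sinh(s/2)]$. Up to the sign convention for the Fourier variable $\omega$, its multiplier is $\frac12(1+\tanh\pi\omega)$. This classical computation shows that $\mathsf{PQP}$ has continuous spectrum $[0,1]$.

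Given $\epsilon>0$, we can therefore choose orthonormal $e_l$ in the range of $\mathsf P$ with $\|(\mathsf{PQP}-\cos^2\alpha_l)e_l\|\le\epsilon$. Set
\begin{equation}
e_l'=\frac{(1-\mathsf P)\mathsf Qe_l}{\cos\alpha_l\sin\alpha_l}.
\end{equation}
Since $\mathsf{PQ}(1-\mathsf P)\mathsf{QP}=\mathsf{PQP}-(\mathsf{PQP})^2$, these vectors are orthonormal up to $O(\epsilon)$. Here and below, constants depend only on the list of angles. With $g_l,g'_l$ as in Eq.~\eqref{eq_rot},
\begin{equation}
\mathsf Qe_l=\cos\alpha_l\,g_l+O(\epsilon),\qquad(1-\mathsf Q)e_l=-\sin\alpha_l\,g_l'+O(\epsilon).
\end{equation}
Thus $\mathsf Qg_l=g_l+O(\epsilon)$ and $\mathsf Qg_l'=O(\epsilon)$. After changes of size $O(\epsilon)$, we may assume that the family $\{e_l,e'_l\}$ is exactly orthonormal, with $e_l$ supported in $q<-c$ and $e_l'$ in $q>c$, for some $c>0$.

Now pick $a\in I$ and replace every function $f$ by $\lambda^{-1/2}f((q-a)/\lambda)$. If $|I|\le\gamma:=c\lambda$, the claim about early times holds, since $U_i=1$ there.

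For a late time, $U_i^\dagger\one(q<b)U_i=\one(q-2\tau_ip<b)$. In the variables before rescaling, this projection is
\begin{equation}
\one\Big(p>\frac{\lambda^2q+\lambda(a-b)}{2\tau_i}\Big)=e^{i\vartheta(q)}\,\mathsf Q\,e^{-i\vartheta(q)},\qquad\vartheta(q)=\frac{\lambda^2q^2+2\lambda(a-b)q}{4\tau_i}.
\end{equation}
As $\lambda\to0$ it converges strongly to $\mathsf Q$, uniformly for $|a|,|b|\le R$. Take $b=\pm R$ and fix $\lambda$ small enough, independently of $I$. Then, at each late time, $g_l$ is within $O(\epsilon)$ of the subspace of modes left of $[-R,R]$, and $g'_l$ is within $O(\epsilon)$ of the subspace of modes right of it.

For each late time, project onto these two orthogonal subspaces and orthonormalize within each. This gives an orthonormal family within $O(\epsilon)$ of $\{g_l,g'_l\}$. The two families are related by a unitary $e^{ik_i}$ that acts only on their joint span and is $O(\epsilon)$ close to the identity. The dimension of this span is bounded independently of $\epsilon$, so $\|k_i\|_1\le\delta$ when $\epsilon$ is small enough.\qed

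\begin{thebibliography}{99}
\bibitem{Voiculescu} D. Voiculescu, \emph{Limit laws for random matrices and free products}, Invent. Math. \textbf{104}, 201 (1991).
\bibitem{NS} A. Nica and R. Speicher, \emph{Lectures on the Combinatorics of Free Probability} (Cambridge University Press, 2006).
\bibitem{FK} L. Foini and J. Kurchan, \emph{Eigenstate thermalization hypothesis and out of time order correlators}, Phys. Rev. E \textbf{99}, 042139 (2019).
\bibitem{PFK} S. Pappalardi, L. Foini, and J. Kurchan, \emph{Eigenstate thermalization hypothesis and free probability}, Phys. Rev. Lett. \textbf{129}, 170603 (2022).
\bibitem{FKP} M. Fava, J. Kurchan, and S. Pappalardi, \emph{Designs via free probability}, arXiv:2308.06200.
\bibitem{Camargo} H. A. Camargo, Y. Fu, V. Jahnke, K. Pal, and K.-Y. Kim, \emph{Quantum signatures of chaos from free probability}, arXiv:2503.20338.
\bibitem{CES} G. Cipolloni, L. Erd\H{o}s, and D. Schr\"oder, \emph{Thermalisation for Wigner matrices}, J. Funct. Anal. \textbf{282}, 109394 (2022).
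\bibitem{CK} H. J. Chen and J. Kudler-Flam, \emph{Free independence and the noncrossing partition lattice in dual-unitary quantum circuits}, arXiv:2409.17226.
\bibitem{FC} F. Fritzsch and P. W. Claeys, \emph{Free probability in a minimal quantum circuit model}, arXiv:2506.11197.
\bibitem{CPW} V. Chandrasekaran, G. Penington, and E. Witten, \emph{Large $N$ algebras and generalized entropy}, J. High Energy Phys. 04 (2023) 009.
\bibitem{HH} Y. Huang and A. W. Harrow, \emph{Instability of localization in translation-invariant systems}, arXiv:1907.13392.
\bibitem{LM} C.-J. Lin and O. I. Motrunich, \emph{Out-of-time-ordered correlators in a quantum Ising chain}, Phys. Rev. B \textbf{97}, 144304 (2018).
\bibitem{GHKV} S. Gopalakrishnan, D. A. Huse, V. Khemani, and R. Vasseur, \emph{Hydrodynamics of operator spreading and quasiparticle diffusion in interacting integrable systems}, Phys. Rev. B \textbf{98}, 220303(R) (2018).
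\bibitem{MW} A. Milekhin and A. Wallberg, \emph{How to distinguish chaos from integrability using OTOC}, arXiv:2610.04197.
\bibitem{VW} S. Vardhan and J. Wang, \emph{Free mutual information and higher-point OTOCs}, arXiv:2509.13406.
\bibitem{Pathak} T. Pathak, \emph{Full eigenstate thermalization in integrable spin systems}, arXiv:2510.05887.
\bibitem{DMM} B. D\'ora, C. P. Moca, and R. Moessner, \emph{Mimicry of chaos and $k$-design in higher order OTOCs of Luttinger liquids}, arXiv:2606.18800.
\bibitem{Yang} Z.-C. Yang, F. Liu, A. V. Gorshkov, and T. Iadecola, \emph{Hilbert-space fragmentation from strict confinement}, Phys. Rev. Lett. \textbf{124}, 207602 (2020).
\bibitem{ZF} L. Zadnik and M. Fagotti, \emph{The folded spin-1/2 XXZ model: I. Diagonalisation, jamming, and ground state properties}, SciPost Phys. Core \textbf{4}, 010 (2021).
\bibitem{Pozsgay} B. Pozsgay, T. Gombor, A. Hutsalyuk, Y. Jiang, L. Pristy\'ak, and E. Vernier, \emph{Integrable spin chain with Hilbert space fragmentation and solvable real-time dynamics}, Phys. Rev. E \textbf{104}, 044106 (2021).
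\bibitem{Anderson} P. W. Anderson, \emph{Infrared catastrophe in Fermi gases with local scattering potentials}, Phys. Rev. Lett. \textbf{18}, 1049 (1967).
\bibitem{VDN} D. Voiculescu, K. Dykema, and A. Nica, \emph{Free Random Variables} (American Mathematical Society, 1992).
\bibitem{Araki} H. Araki, \emph{Gibbs states of a one dimensional quantum lattice}, Commun. Math. Phys. \textbf{14}, 120 (1969).
\bibitem{BCP} A. Bluhm, \'A. Capel, and A. P\'erez-Hern\'andez, \emph{Exponential decay of mutual information for Gibbs states of local Hamiltonians}, Quantum \textbf{6}, 650 (2022).
\bibitem{LR} E. H. Lieb and D. W. Robinson, \emph{The finite group velocity of quantum spin systems}, Commun. Math. Phys. \textbf{28}, 251 (1972).
\bibitem{BR} O. Bratteli and D. W. Robinson, \emph{Operator Algebras and Quantum Statistical Mechanics 2}, 2nd ed. (Springer, 1997).
\bibitem{AH} H. Ando and U. Haagerup, \emph{Ultraproducts of von Neumann algebras}, J. Funct. Anal. \textbf{266}, 6842 (2014).
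\end{thebibliography}

\end{document}
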